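# Correlated chi-square fits to mean square displacements: the exact bias and its removal on a logarithmic scale

Claude

*Autonomous unpublished manuscript*

## Abstract

A fit to a mean square displacement, measured at $N$ times along $M$ trajectories, is most precise when the residuals are weighted by their inverse covariance matrix. The correlated chi-square method estimates this matrix from the data and is known to be strongly biased. We prove that the bias is removed by performing the same fit on a logarithmic scale. The result covers Brownian motion, fractional Brownian motion and overdamped Langevin dynamics with arbitrary bounded forces, for general fit functions and any ratio $N/M$ bounded below one. For Hurst exponent $H\ge 1/4$, the logarithmic fit differs by $O_P(\sqrt N/M)$ from the fit that knows the true covariance. It therefore converges at the rate $M^{-1/2}$ throughout this region, and it has optimal variance and correct error bars whenever $N=o(M)$. On every other power scale, including the linear one, the systematic error is at least of order $N/M$. For a fitted prefactor we also find the bias of the usual method to all orders in $N/M$: it equals $-\chi^2_{\min}\hat\sigma^2/\hat\theta$.

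## Introduction

Diffusion constants and anomalous exponents are routinely obtained by fitting a function to an ensemble averaged mean square displacement (MSD). The MSD values at different times come from the same trajectories, so their errors are correlated. If their covariance matrix were known, its inverse would give the best weights. This is generalized least squares (GLS), and it requires a stochastic model. The correlated chi-square method (CCM) uses the sample covariance matrix instead and requires no model.

Fogelmark, Lomholt, Irbäck and Ambjörnsson [1] showed by simulation that the CCM fails for MSD data in most of the phase space $(N,M)$. They computed the $1/M$ term of its bias for Brownian motion (BM), and found that a second-order jackknife often made the bias worse. They recommended diagonal weights with a corrected error formula (WLS-ICE), which is robust but has larger variance than GLS. They also asked whether function fitting admits an optimal cost function.

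For Gaussian observables the effect of estimating the covariance is well understood [2–4], because the sample mean and sample covariance are independent. For skewed observables their dependence causes a bias, studied in econometrics by Altonji and Segal [5] and expanded to order $1/M$ by Newey and Smith [6]. The standard efficiency theory for growing $N$ assumes $N^2=o(M)$ [7]. Remedies such as sample splitting and empirical likelihood need the individual trajectories, while the weights of Boyer et al. [8] are derived from a specified model.

Two older observations are related to ours. A data-dependent normalization error biases a chi-square fit [9], and Box–Cox transformations have been used against that effect [10]. For independent Poisson counts, Neyman's chi-square underestimates the total by $\chi^2_{\min}$ [11]. In both cases the covariance has a prescribed form. Here all of its entries are estimated, and its inverse is inconsistent when $N$ is proportional to $M$.

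In this article we determine the bias of the CCM for every ratio $N/M$ below one, and we show that it cancels on a logarithmic scale. The cancellation holds to all orders in $N/M$. It yields a cost function that uses only the sample mean and covariance, has no tuning parameter, and attains the GLS variance up to $N=o(M)$ when $H\ge1/4$. To our knowledge, neither the cancellation nor the closed formula for the bias was known.

The scope is dynamics with additive noise, observed in a fixed time window. This is the setting of the simulations of BM and fractional Brownian motion (FBM) in [1]. Continuous time random walks are not covered.

## Methods

### The log-CCM procedure

We observe $M$ independent, identically distributed trajectories $x^{(m)}(t)\in\mathbb R^d$, with $x^{(m)}(0)=0$, at distinct times $T_1,\dots,T_N$. The observable is $y_i^{(m)}=|x^{(m)}(T_i)|^2$. As in [1], a bar marks a sample quantity, a hat a fitted one and a star a true one, and $\langle\cdot\rangle$ denotes expectation. Thus $\bar y$ is the sample mean, $\bar Q$ is the unbiased sample covariance matrix and $\bar C=\bar Q/M$. The fit function $f_i(\theta)=f(T_i;\theta)$ has $K$ parameters and satisfies $\langle y_i\rangle=f_i(\theta^*)$.

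Fitting $f^\lambda$ to $\bar y^\lambda$, with the covariance transformed by ordinary error propagation, gives the cost function
$$
\chi_\lambda^2(\theta)=\Lambda^T\bar C^{-1}\Lambda,\qquad 
\Lambda_i=\frac{\bar y_i}{\lambda}\left[\left(\frac{f_i(\theta)}{\bar y_i}\right)^{\lambda}-1\right]. \tag{1}
$$
The CCM is the case $\lambda=1$. We call the limit $\lambda=0$ the log-CCM:
$$
\chi_0^2(\theta)=\sum_{i,j}\ln\frac{f_i(\theta)}{\bar y_i}\,R_{ij}\,\ln\frac{f_j(\theta)}{\bar y_j},\qquad R_{ij}=\bar y_i(\bar C^{-1})_{ij}\bar y_j . \tag{2}
$$
Its error estimate is
$$
\hat\Delta=(Z^TRZ)^{-1},\qquad Z_{ia}=\frac{\partial\ln f_i}{\partial\theta_a}(\hat\theta). \tag{3}
$$
For a power law $f=\theta_1t^{\theta_2}$, minimizing (2) is a linear problem in $(\ln\theta_1,\theta_2)$.

Our benchmark is the linearized error of GLS with the true covariance matrix $Q^*$. With $J_{ia}=\partial f_i/\partial\theta_a$ evaluated at $\theta^*$, it is
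$$
\delta_{\rm GLS}=\mathcal I^{-1}J^TQ^{*-1}\big(\bar y-f(\theta^*)\big),\qquad \mathcal I=J^TQ^{*-1}J. \tag{4}
$$
It has mean zero and covariance $\mathcal I^{-1}/M$. No fixed weight matrix gives a smaller linearized covariance. For fixed $N$, this is also the asymptotic efficiency bound for methods that assume only the form of the mean [12].

### Assumptions

**(A1) Additive noise.** The sampling times lie in a fixed window $[T_-,T_+]$, with $0<T_-<T_+$. On this window, the law of $x$ has a density in $L^p$, for some $p>1$, with respect to the law of $\sigma B_H$. Here $\sigma>0$, and $B_H$ has $d$ independent FBM components of Hurst exponent $H\in(0,1)$.

**(A2) Fit function.** The parameters range over a fixed compact convex set $\Theta\subset\mathbb R^K$ with $\theta^*$ in its interior. The map $\theta\mapsto\ln f(\cdot\,;\theta)$ and its first three derivatives are bounded in the $L^2$ Sobolev space of order $H+1/2$ on the window. For some $c>0$ and all $\theta\in\Theta$,
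$$\max_i|\ln f_i(\theta)-\ln f_i(\theta^*)|\ge c|\theta-\theta^*|.$$

**(A3) Phase space.** We let $M\to\infty$ with $N\le\gamma_0M$, for any fixed $\gamma_0<1$.

The procedure does not use $H$, $\sigma$ or the density. Besides BM and FBM, assumption (A1) covers
$$dx=F_t\,dt+\sqrt{2D}\,dW_t$$
for every bounded adapted force $F_t$. The force may depend on the past, on other particles, or on disorder drawn afresh for each trajectory. Indeed, Girsanov's theorem gives a square-integrable density, and averaging over hidden variables preserves this property.

Assumption (A2) holds for a power law as soon as the ratio of the last to the first sampling time stays away from one. Assumption (A3) is close to necessary, since $\bar C$ is singular for $N\ge M$.

## Results

We write $X=O_P(a)$ if $X/a$ is bounded in probability, and we put
$$\nu=\max\{1/2,\,1-2H\}<1.$$
Thus $\nu=1/2$ for BM, for Langevin dynamics, and for FBM with $H\ge1/4$.

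**Theorem 1 (the logarithmic fit).** *Assume (A1)–(A3). Every minimizer $\hat\theta$ of $\chi_0^2$ over $\Theta$ satisfies*
$$
\hat\theta-\theta^*=\delta_{\rm GLS}+O_P(N^\nu/M). \tag{5}
$$
*In particular, $\hat\theta$ is consistent, and its error is $O_P(M^{-1/2})$ if $H\ge1/4$. If $N^{2\nu}=o(M)$, then $M\hat\Delta-\mathcal I^{-1}\to0$ in probability, and $\hat\Delta^{-1/2}(\hat\theta-\theta^*)$ converges in law to a standard normal vector.*

No other power scale has this property.

**Theorem 2 (all other scales).** *Assume (A1)–(A3).*

*(a) Suppose that one parameter is an overall prefactor, and fix $\lambda\ne0$. There is $c>0$ such that every minimizer of $\chi^2_\lambda$ over $\Theta$ satisfies*
$$|\hat\theta-\theta^*|\ge cN/M-O_P(M^{-1/2}).$$

*(b) Let $f_i=\theta F_i$ with $F$ known. Let $\hat\theta$ be the unconstrained CCM estimate, $\chi^2_{\min}$ its minimal cost, and $\hat\sigma^2=(F^T\bar C^{-1}F)^{-1}$ its reported variance. Then*
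$$\hat\theta=\theta^*(1-\beta)+O_P(M^{-1/2})$$
*for a deterministic $\beta$ with $cN/M\le\beta\le CN/M$, where $c,C>0$. Moreover,*
$$
\hat\theta+\frac{\chi^2_{\min}\,\hat\sigma^2}{\hat\theta}=\theta^*+\delta_{\rm GLS}+O_P(N^\nu/M). \tag{6}
$$

The CCM therefore underestimates the diffusion constant at every positive limiting ratio $N/M$. Equation (6) corrects it using three numbers that the fit already reports. Table 1 gives the resulting phase diagram.

| Method | Consistent | Error $O_P(M^{-1/2})$ | GLS variance and correct error bars |
|---|---|---|---|
| CCM | if and only if $N=o(M)$ | if and only if $N=O(\sqrt M)$ | if $N=o(\sqrt M)$ |
| log-CCM | throughout | throughout | if $N=o(M)$ |

**Table 1.** Fitting a prefactor, for $H\ge1/4$ and $N\le\gamma_0M$.

As a check, consider BM sampled at $T_i=i\epsilon$, with $d=1$, $\theta=2D$ and $M\gg N\gg1$. Then $\chi^2_{\min}\approx N$ and $\hat\sigma^2/\theta^2\approx4/[M(\ln N+\gamma_E+2\ln2)]$, where $\gamma_E$ is Euler's constant. Equation (6) predicts the bias
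$$-\frac{8DN}{M(\ln N+\gamma_E+2\ln 2)},$$
which is the first-order formula of [1]. The window grows with $N$ in this example, so it is a check of the formula and not a case of the theorem.

The last theorem explains where the bias comes from, and it holds for general observables. Write $\|\cdot\|_q$ for the $L^q$ norm. We assume that every nonzero affine function $\xi$ of $y$ satisfies
$$
\|\xi\|_q\le C_q\|\xi\|_2\quad(q<\infty),\qquad P(|\xi|\le\eta\|\xi\|_2)\le C\eta^\alpha\quad(\eta>0), \tag{7}
$$
with $\alpha>0$ and the constants independent of $N$. We show below that (A1) implies (7).

**Theorem 3 (what the CCM fits).** *Assume (7), (A3) and that $Q^*$ is invertible. For large $M$ there is a unique pair $(\tilde y,\tilde Q)$, with $\tilde Q$ positive definite, such that*
$$
\langle w\rangle=1,\qquad \langle wy\rangle=\tilde y,\qquad \langle w(y-\tilde y)(y-\tilde y)^T\rangle=\tilde Q, \tag{8}
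$$
*where*
$$w=\frac{M}{M-N+q(y)},\qquad q(u)=(u-\tilde y)^T\tilde Q^{-1}(u-\tilde y).$$
*For any deterministic curve $u$ with $(u-\langle y\rangle)^TQ^{*-1}(u-\langle y\rangle)$ bounded,*
$$
\frac1M(u-\bar y)^T\bar C^{-1}(u-\bar y)=\frac{N+Mq(u)}{M-N}+O_P(M^{-1/2}).
$$

Equations (8) are the population likelihood equations for a multivariate Student distribution with $M-N$ degrees of freedom [13]. The CCM thus fits the centre of that distribution, which gives less weight to noisy trajectories than the mean does. For a symmetrically distributed observable the two coincide, by uniqueness. This agrees with the absence of bias for the damped oscillator in [1].

For a squared displacement we have $dy\approx2x\cdot dx$, so the local noise variance is proportional to $y$ itself. Lemma 2 below makes this precise: to leading order, the quadratic form $q(y)$ is *linear* in $y$. On the logarithmic scale, the derivative of the residual is $\bar y\,\partial_\theta\ln f$ in place of $f\,\partial_\theta\ln f$. Because of the linearity, the correlation introduced by this replacement cancels the effect of the weights $w$.

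## Discussion, conclusion and outlook

For additive-noise dynamics, the bias found in [1] depends on the scale on which the fit is made. Equation (2) is an asymptotically optimal cost function, and for $H\ge1/4$ it needs only $M\gg N$ trajectories, where the CCM needs $M\gg N^2$. For a fixed smooth fit function one could instead discard all but $o(\sqrt M)$ sampling times. The log-CCM makes that choice unnecessary.

The results are asymptotic, and their constants depend on the window and the dynamics. When $N$ is proportional to $M$ we prove the convergence rate, but we do not claim that (3) is then a correct error estimate. Even Gaussian data require an inflation factor in that regime [3,4]. Random diffusivities, random waiting times and localization noise change the relation between $y$ and its local variance, and (6) should not be assumed to hold for them.

# Supplementary Methods

Constants $c,C>0$ never depend on $N$, $M$ or the sampling times. We write $f=\langle y\rangle$, $Q=Q^*$ and $\varepsilon=N^\nu/M$. Products of vectors are taken entrywise. We choose the unit of time so that $T_+=1$.

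## A. A periodic reference process

Define $\kappa$ by $\sigma^2|t|^{2H}=2\kappa\int_{\mathbb R}(1-\cos\omega t)|\omega|^{-2H-1}d\omega$, and put
$$
p_k=\kappa\max(1,|k|)^{-2H-1},\qquad v(t)=\sum_{k\in\mathbb Z}p_ke^{\mathrm ikt},\qquad V_{ij}=v(T_i-T_j).
$$
Let $P_0$ be the law of $d$ independent centred stationary Gaussian processes with covariance $v$.

Let $\mathcal W$ be the Sobolev space on the circle with norm $\|u\|_{\mathcal W}^2=\sum_k|u_k|^2/p_k$, where the $u_k$ are Fourier coefficients. Its order $H+1/2$ exceeds $1/2$. Hence $\|u\|_\infty\le C\|u\|_{\mathcal W}$, and we have the standard product estimate [14]
$$
\|gu\|_{\mathcal W}\le C\big(\|g\|_\infty\|u\|_{\mathcal W}+\|u\|_\infty\|g\|_{\mathcal W}\big). \tag{S1}
$$
For a vector $u\in\mathbb R^N$, the number $|u|_*=(u^TV^{-1}u)^{1/2}$ is the least $\mathcal W$-norm of a function that interpolates $u$ at the sampling times. Therefore
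$$
\max_i|u_i|\le C|u|_*,\qquad |gu|_*\le C|g|_*|u|_* . \tag{S2}
$$

We also need
$$
(p*p)_k=p_k\big[2v(0)+O\big((1+|k|)^{\nu-1}\big)\big]. \tag{S3}
$$
To see this, split the sum $\sum_jp_jp_{k-j}$. The disjoint ranges $|j|<|k|/2$ and $|k-j|<|k|/2$ contribute equally, and on the first one $p_{k-j}=p_k(1+O(|j|/|k|))$. The remaining terms total $O(p_k|k|^{-2H})$. Both $\sum_{|j|\ge|k|/2}p_j$ and $|k|^{-1}\sum_{|j|<|k|/2}|j|p_j$ are $O(|k|^{\nu-1})$, which gives (S3). Since also $(p*p)_k\ge p_0p_k$, the matrices $(V_{ij}^2)$ and $V$ are comparable as quadratic forms.

**Lemma 1.** *Assume (A1). Every polynomial $\xi$ of degree at most four in the sampled positions satisfies $\|\xi\|_q\le C_q\|\xi\|_{L^2(P_0)}$. Condition (7) holds, and*
$$
\|w_0+w^Ty\|_2^2\asymp w_0^2+w^TVw\qquad(w_0\in\mathbb R,\ w\in\mathbb R^N). \tag{S4}
$$
*In particular, $Q\asymp V$.*

*Proof.* We first compare FBM with $P_0$, one component at a time. By the Feldman–Hájek theorem [15], two centred Gaussian laws are equivalent if they have the same Cameron–Martin space and their covariance kernels differ by an element of its Hilbert tensor square.

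On $[T_-,1]$, both Cameron–Martin spaces equal the Sobolev space of order $H+1/2$. For FBM this follows from its spectral representation, because a Sobolev function on the window has a compactly supported extension that vanishes near zero.

Next, extend $p_k$ to a smooth even function on $\mathbb R$ that equals $\kappa|\omega|^{-2H-1}$ for $|\omega|\ge1$. Its Fourier transform differs from $-\sigma^2|t|^{2H}/2$ by a smooth function, and it decays rapidly with all its derivatives. By Poisson summation, $v(t)+\sigma^2|t|^{2H}/2$ is smooth on $(-2\pi,2\pi)$. The two covariance kernels thus differ by a smooth function on $[T_-,1]^2$, and the laws are equivalent.

In a basis that diagonalizes both laws, the variance ratios $r_j$ satisfy $\sum(r_j-1)^2<\infty$. The $s$-th moment of the density is $\prod_j[r_j^{s-1}(s-(s-1)r_j)]^{-1/2}$, which is finite for $s>1$ close to one. With (A1), two applications of Hölder's inequality give $P(E)\le CP_0(E)^c$ for every event $E$ in the window.

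Gaussian hypercontractivity now gives the moment bound. For quadratic $\xi$, the Carbery–Wright inequality [16] states that $P_0(|\xi|\le\eta\|\xi\|_{L^2(P_0)})\le C\eta^{1/2}$. Under $P$, the same event has probability at most $C\eta^{c/2}$. It follows that $\|\xi\|_2\asymp\|\xi\|_{L^2(P_0)}$, and (7) holds.

It remains to check (S4) under $P_0$, where its left side is
$$\Big(w_0+d\,v(0)\sum_i w_i\Big)^2+2d\sum_{i,j}w_iV_{ij}^2w_j.$$
The second term is comparable to $w^TVw$, and $p_0(\sum_iw_i)^2\le w^TVw$. This proves (S4). Minimizing over $w_0$ gives $Q\asymp V$. ∎

## B. Quadratic forms in the squared displacement

In the next lemma, $y^TBy$ can be of order $N$. The matrix $B$ need not be symmetric.

**Lemma 2.** *Assume (A1). If $\|V^{1/2}BV^{1/2}\|\le1$ in operator norm, then*
$$
\Big\|\,y^TBy-4\sum_{i,j}B_{ij}V_{ij}\,y_i\Big\|_2\le CN^\nu .
$$

*Proof.* By Lemma 1 we may work under $P_0$. Constant vectors have bounded norm $|\cdot|_*$, so centring $y$ changes $y^TBy$ by $O(1)$ in $L^2$. Write $V^{(2)}=(V_{ij}^2)$. The terms that couple different spatial components have mean zero and variance at most
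$$C\operatorname{tr}(BV^{(2)}B^TV^{(2)})\le CN.$$
We may therefore take $d=1$.

Put $x_i=x(T_i)$. By Wick's formula, the expression to be bounded is $W_4+4W_2+W_0$, where
$$
W_4=\sum B_{ij}\,{:}x_i^2x_j^2{:}\,,\qquad
W_2=\sum B_{ij}V_{ij}\,{:}x_i(x_j-x_i){:}\,,\qquad
W_0=\sum B_{ij}V_{ij}\big(2V_{ij}-4v(0)\big).
$$
The first term satisfies $\langle W_4^2\rangle\le24\operatorname{tr}(BV^{(2)}B^TV^{(2)})\le CN$.

For the other two, define
$$b_{km}=\sqrt{p_kp_m}\sum_{i,j}B_{ij}e^{\mathrm ikT_i+\mathrm imT_j}.$$
As an operator on $\ell^2(\mathbb Z)$, $b$ has norm at most one and rank at most $N$. Hence $|b_{km}|\le1$, $\sum_{k,m}|b_{km}|^2\le N$ and $\sum_k|b_{k,-k}|\le N$. Using (S3) and splitting the sum at $|k|=N$, we obtain
$$
|W_0|=\Big|\sum_kb_{k,-k}\Big(\frac{2(p*p)_k}{p_k}-4v(0)\Big)\Big|\le CN^\nu .
$$

Now write $x(t)=\sum_j\sqrt{p_j}\,\zeta_je^{\mathrm ijt}$, with standard Gaussian Fourier coefficients $\zeta_j$. Then
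$$
W_2=\sum_{l,j}{:}\zeta_j\zeta_{l-j}{:}\sum_kA^l_{jk}\,b_{k,l-k},\qquad
A^l_{jk}=\sqrt{\frac{p_jp_{l-j}}{p_kp_{l-k}}}\;(p_{k-j}-p_{l-k}).
$$
Thus $\langle W_2^2\rangle\le2N\sup_l\|A^l\|^2$, and it remains to bound $\|A^l\|$ uniformly in $l$.

Fix $l$, and put $j^+=\max(|j|,|l-j|,1)$ and $j^-=\min(|j|,|l-j|)$. Then $p_jp_{l-j}=p_{j^+}p_{j^-}$, $|l|\le2j^+$ and $\sum_jp_{j^-}\le2v(0)$. We treat two regions.

*The region $|k|>4j^+$.* The mean value theorem gives $|A^l_{jk}|^2\le Cp_{j^+}p_{j^-}(j^+/k)^2$. The sum over $k$ is at most $Cj^+p_{j^+}p_{j^-}\le Cp_{j^-}$. So this part of $A^l$ has bounded Hilbert–Schmidt norm.

*The region $|k|\le4j^+$.* Here $k^+\le6j^+$, so $p_{j^+}\le Cp_{k^+}\le Cp_k$. The term containing $p_{l-k}$ has square at most $Cp_{j^-}p_{l-k}$, which is summable over $j$ and $k$. For the other term we use $k^-\le j^-+|k-j|$, which implies
$$p_{k^-}^{-1/2}\le C\big(p_{j^-}^{-1/2}+p_{k-j}^{-1/2}\big).$$
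That term is therefore at most
$$
C\sqrt{p_{j^-}/p_{k^-}}\;p_{k-j}\le C\big(p_{k-j}+\sqrt{p_{j^-}p_{k-j}}\big).
$$
The first kernel on the right is convolution with a summable sequence, and the second has bounded Hilbert–Schmidt norm. ∎

## C. The inverse sample covariance matrix

This section uses only the hypotheses of Theorem 3. Put $n=N+1$, $\gamma=n/M$, and
$$
\Sigma=\langle(1,y)(1,y)^T\rangle,\qquad z=\Sigma^{-1/2}(1,y),\qquad \mu=\langle z\rangle.
$$
Then $\langle zz^T\rangle=I$, $\mu=\Sigma^{1/2}(1,0)$ and $\mu^Tz=1$.

### C.1 The smallest eigenvalue

**Lemma 3.** *If $n\le\gamma_1M$ with $\gamma_1<1$, then $\sum_{m\le M}z^{(m)}z^{(m)T}\succeq cMI$ with probability at least $1-Ce^{-cM}$.*

*Proof.* Let $B=\sum_j b_ju_ju_j^T$ be a deterministic positive definite matrix, written in spectral form. Markov's inequality for $\sum_j b_j\mathbf 1\{|u_j^Tz|\le\eta\}$, together with (7), gives
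$$
P\big(z^TBz\le\tfrac12\eta^2\operatorname{tr}B\big)\le C\eta^\alpha. \tag{S5}
$$

Put $\gamma_2=(1+\gamma_1)/2$, and let $A$ be the sum of the first $\lceil\gamma_2M\rceil$ terms. Set $B=(A+\tau MI)^{-1}$, where $\tau>0$ will be chosen later. The leverages of any sample sum to at most $n$. For one further trajectory $z$, exchangeability therefore gives
$$\Big\langle\frac{z^TBz}{1+z^TBz}\Big\rangle\le\frac{\gamma_1}{\gamma_2}<1 .$$
By (S5) there is a constant $\phi$, independent of $\tau$, such that the conditional mean of this ratio given $B$ is at least $\sqrt{\gamma_1/\gamma_2}$ whenever $\operatorname{tr}B\ge\phi$. Hence $P(\operatorname{tr}B<\phi)\ge1-\sqrt{\gamma_1/\gamma_2}$. Changing one trajectory changes $\operatorname{tr}B$ by at most $1/(\tau M)$. The bounded differences inequality [17] then gives $\operatorname{tr}B\le2\phi$, except with exponentially small probability.

We add the remaining terms one at a time, using the barrier method of [18,19]. Starting from $s=-\tau M$, we maintain a number $s$ such that $B=(A-sI)^{-1}\succ0$ and $\operatorname{tr}B\le2\phi$, where $A$ is the current sum.

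Adding $zz^T$ lowers the trace by $z^TB^2z/(1+z^TBz)$. By (S5) and Markov's inequality, this is at least $c_1\operatorname{tr}B^2/(1+8\phi)$ with conditional probability at least $1/2$. Raising $s$ afterwards by $\delta\le1/(4\phi)$ preserves positivity and raises the trace by at most $2\delta\operatorname{tr}B^2$. At each such success we may thus raise $s$ by a constant $\delta>0$ that does not depend on $\tau$.

Except with exponentially small probability, there are at least $(1-\gamma_2)M/4$ successes. The choice $\tau=\delta(1-\gamma_2)/8$ completes the proof. ∎

### C.2 Leaving out one trajectory

Let $\bar\Sigma=M^{-1}\sum_mz^{(m)}z^{(m)T}$, so that the sample mean of $z$ is $\bar z=\bar\Sigma\mu$. Put $S=(M-1)\bar C$. For $a=\Sigma^{-1/2}(u_0,u)$ and $a'=\Sigma^{-1/2}(u_0',u')$, block inversion gives
$$
a^T\bar\Sigma^{-1}a'=u_0u_0'+(u-u_0\bar y)^TS^{-1}(u'-u_0'\bar y). \tag{S6}
$$
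The same identity holds with $I,f,Q$ in place of $\bar\Sigma,\bar y,S$.

We write $X=\mathcal O(r)$ if $\|X\|_q\le C_qr$ for every finite $q$. Let $G=(\bar\Sigma+M^{-2}I)^{-1}$. By Lemma 3, $\|G-\bar\Sigma^{-1}\|\le CM^{-2}$ except with exponentially small probability, and $\|G\|=\mathcal O(1)$. The latter bound persists when one or two trajectories are omitted.

Single out one trajectory $z$. A subscript $-$ means that its term is omitted, with the factor $1/M$ retained. Put
$$
\Gamma=\langle G_-\rangle,\qquad \ell=z^TG_-z/M,\qquad \ell_0=z^T\Gamma z/M .
$$
Then $I\preceq\Gamma\preceq CI$, the lower bound by Jensen's inequality. Since $|z|^2=\mathcal O(n)$, both $\ell$ and $\ell_0$ are $\mathcal O(\gamma)$. The Sherman–Morrison formula reads
$$
G=G_--\frac{G_-zz^TG_-}{M(1+\ell)},\qquad Gz=\frac{G_-z}{1+\ell}. \tag{S7}
$$

Let $u,u'$ be deterministic unit vectors. Conditioning on $G_-$ and using (7), we find $u^T(G-G_-)u'=\mathcal O(1/M)$. The Efron–Stein inequality [17], used as in [20], gives
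$$
\|u^T(G-\Gamma)u'\|_2+\|u^T(G_--\Gamma)u'\|_2\le CM^{-1/2}. \tag{S8}
$$
Conditioning on $z$ then gives $\|\ell-\ell_0\|_2\le C\gamma M^{-1/2}$.

The vector $(\bar\Sigma-I)u$ is an average of independent centred vectors of norm $\mathcal O(\sqrt n)$. By the Marcinkiewicz–Zygmund inequality, its norm is $\mathcal O(\sqrt\gamma)$. Consequently
$$
|(G-I)u|=\mathcal O(\sqrt\gamma),\qquad|\bar z-\mu|=\mathcal O(\sqrt\gamma), \tag{S9}
$$
and the same holds for $G_-$ and $\bar z_-$.

For $B\succ0$, define $\Phi(B)=\langle zz^T/(1+z^TBz/M)\rangle$. Exchangeability and (S7) give
$$I-M^{-2}\langle G\rangle=\langle G\bar\Sigma\rangle=\Big\langle \frac{G_-zz^T}{1+\ell}\Big\rangle .$$
Replacing $\ell$ by $\ell_0$ changes any matrix element between unit vectors by at most $C\|\ell-\ell_0\|_2$. Since $G_-$ is independent of $z$, we obtain
$$
\|\Gamma\Phi(\Gamma)-I\|\le C\gamma M^{-1/2}. \tag{S10}
$$
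A self-consistent equation of this type appears for row-sampled matrices in [21].

### C.3 Proof of Theorem 3

For $r>0$ we have
$$
r\Phi(r\Gamma)-\Phi(\Gamma)=(r-1)\Big\langle\frac{zz^T}{(1+\ell_0)(1+r\ell_0)}\Big\rangle . \tag{S11}
$$
For $r\in[1/2,2]$, the last matrix is at least $cI$, by Cauchy–Schwarz and (7). Let $\mathcal T(B)=\Phi(B)^{-1}$ and $r_\pm=1\pm C'M^{-1/2}$, with $C'$ large. Equations (S10) and (S11) give
$$\mathcal T(r_+\Gamma)\preceq r_+\Gamma,\qquad \mathcal T(r_-\Gamma)\succeq r_-\Gamma.$$
The map $\mathcal T$ is continuous and order preserving. Monotone iteration yields a fixed point $B_*$ with $\|B_*-\Gamma\|\le CM^{-1/2}$.

For uniqueness, let $B_1,B_2$ be fixed points, and let $r$ be least such that $B_1\preceq rB_2$. If $r>1$, then (S11), with $B_2$ in place of $\Gamma$, gives $B_1\preceq\mathcal T(rB_2)\prec rB_2$. This contradicts the choice of $r$. So $B_1\preceq B_2$, and by symmetry $B_1=B_2$.

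Put $w=[(1-\gamma)(1+z^TB_*z/M)]^{-1}$. The trace of $B_*\Phi(B_*)=I$ gives $\langle w\rangle=1$, and $B_*^{-1}=(1-\gamma)\langle wzz^T\rangle$. Let $\tilde y$ and $\tilde Q$ be the $w$-weighted mean and covariance. Block inversion gives
$$a^TB_*a=\frac{1+q(u)}{1-\gamma}\qquad\text{for }a=\Sigma^{-1/2}(1,u).$$
Taking $u=y$ yields $w=M/(M-N+q(y))$. Conversely, these formulas turn any solution of (8) into a fixed point, so that solution is unique. The final assertion follows from the last display, (S6) and (S8). ∎

## D. Cancellation of the bias

From now on we assume (A1)–(A3). The symbol $O(\varepsilon)$ denotes a deterministic quantity.

**Proposition 4.** *For deterministic $g\in\mathbb R^N$ with $|g|_*\le C$,*
$$
(g\bar y)^TS^{-1}(\bar y-f)=(gf)^TQ^{-1}(\bar y-f)+O(\varepsilon)+O_P(\sqrt N/M). \tag{S12}
$$
*Moreover,*
$$
(\bar y-f)^TS^{-1}(\bar y-f)=\frac{\operatorname{tr}\Gamma}{M}+O(\varepsilon)+O_P(M^{-1/2}). \tag{S13}
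$$

*Proof.* Let $L=\Sigma^{-1/2}\operatorname{diag}(0,g)\Sigma^{1/2}$. Then $L^T\mu=0$, and $\|L\|\le C$ by (S2) and (S4). Put
$$X=(L\bar z)^TG\mu+(L\mu)^T\bar z .$$
By (S6), equation (S12) follows once we show that $\operatorname{Var}X\le CN/M^2$ and $\langle X\rangle=O(\varepsilon)$.

*The variance.* Put $\ell'=(Lz)^TG_-z/M$ and $\omega=z^TG_-\mu/(1+\ell)$. From (S7),
$$
M(X-X_-)=z^TL^T(G_--I)\mu-\ell'\omega+z^TL\mu-\omega\,z^TG_-L\bar z_- .
$$
By (7) and (S9), the first term is $\mathcal O(\sqrt\gamma)$ and $\omega=1+\mathcal O(\sqrt\gamma)$. Also $\ell'=\mathcal O(\gamma)$. The vector $G_-L\bar z_--L\mu$ is independent of $z$ and has norm $\mathcal O(\sqrt\gamma)$. The whole right side is therefore $\mathcal O(\sqrt\gamma)$, and Efron–Stein gives $\operatorname{Var}X\le C\gamma/M$.

*The mean.* The second term of $X$ has mean zero. For the first, exchangeability and (S7) give
$$\langle X\rangle=\langle(Lz)^TG\mu\rangle=(L\mu)^T\Gamma\mu-\langle\ell'\omega\rangle .$$
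Let $\ell_0'=(Lz)^T\Gamma z/M$. As for $\ell$, equation (S8) gives $\|\ell'-\ell_0'\|_2\le C\gamma M^{-1/2}\le C\varepsilon$. Replacing $\ell,\ell'$ by $\ell_0,\ell_0'$ and averaging over $G_-$, we find
$$
\langle X\rangle=\Big(L\mu-\Big\langle\frac{\ell_0'\,z}{1+\ell_0}\Big\rangle\Big)^T\Gamma\mu+O(\varepsilon). \tag{S14}
$$

Let $B$ be the lower $N\times N$ block of $\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$. By (S2) and (S4), both $B$ and $\operatorname{diag}(g)B$ satisfy the hypothesis of Lemma 2 up to a constant. The other blocks contribute $O(1/M)$ in $L^2$ to $\ell_0$ and $\ell_0'$. Define
$$\rho_i=\frac4M\sum_jB_{ij}V_{ij},\qquad b=\Sigma^{1/2}(1,\rho).$$
Then $b^Tz=1+\rho^Ty$ and $b^TLz=\rho^T(gy)$. Applying Lemma 2 to the two matrices gives
$$
\|1+\ell_0-b^Tz\|_2\le C\varepsilon,\qquad\|\ell_0'-b^TLz\|_2\le C\varepsilon, \tag{S15}
$$
with the same vector $b$ in both bounds.

The first bound implies $|b|\le C$ and
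$$
|\Phi(\Gamma)b-\mu|=\Big|\Big\langle z\,\frac{b^Tz-1-\ell_0}{1+\ell_0}\Big\rangle\Big|\le C\varepsilon .
$$
Together with (S10), this gives $|\Gamma\mu-b|\le C\varepsilon$. We substitute $b$ for $\Gamma\mu$ in (S14) and use (S15) again:
$$
\langle X\rangle=\langle b^TLz\rangle-\Big\langle\ell_0'\,\frac{b^Tz}{1+\ell_0}\Big\rangle+O(\varepsilon)
=\langle\ell_0'\rangle-\langle\ell_0'\rangle+O(\varepsilon).
$$
This proves (S12).

Finally, the left side of (S13) equals $\mu^T\bar\Sigma^{-1}\mu-1$. We have
$$\mu^T\Gamma\mu=\langle b^Tz\rangle+O(\varepsilon)=1+\operatorname{tr}\Gamma/M+O(\varepsilon),$$
so (S13) follows from (S8). ∎

The next lemma shows that a change of scale barely affects the residual itself.

**Lemma 5.** *For fixed $\lambda$, the residual $\Lambda^*=\Lambda(\theta^*)$ in (1) satisfies*
$$|\Lambda^*+\bar y-f|_*=O_P(\sqrt N/M).$$

*Proof.* Let $u\in\mathcal W$ be the least-norm interpolant of $\bar y-f$. By (S4) and (S9), $\|u\|_{\mathcal W}=O_P(\sqrt{N/M})$.

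We have $u(t)=w_t^T(\bar y-f)$, where $w_t$ holds the coefficients of the best linear prediction of one component of the reference process at time $t$ from its sampled values. Prediction is an $L^2$ contraction, so
$$w_t^TVw_t\le C,\qquad (w_t-w_s)^TV(w_t-w_s)\le C|t-s|^{2H}.$$
By Lemma 1 and the Marcinkiewicz–Zygmund inequality, $u(t)=\mathcal O(M^{-1/2})$ and $u(t)-u(s)=\mathcal O(M^{-1/2}|t-s|^H)$. Kolmogorov's continuity estimate gives $\|u\|_\infty=O_P(M^{-1/2})$.

Extend $\ln f(\cdot\,;\theta^*)$ to the circle with bounded $\mathcal W$-norm. Then $f$ and $1/f$ are bounded in $\mathcal W$, so $r=u/f$ obeys the same two norm bounds as $u$. The vector in the lemma is interpolated by $f\varphi(r)$, where $\varphi$ depends only on $\lambda$, is analytic near zero, and has $\varphi(0)=\varphi'(0)=0$.

By (S1), $\|r^k\|_{\mathcal W}\le C^k\|r\|_\infty^{k-1}\|r\|_{\mathcal W}$. Summing the power series gives $\|f\varphi(r)\|_{\mathcal W}\le C\|r\|_\infty\|r\|_{\mathcal W}$ with probability tending to one. ∎

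## E. Parameter and error estimation

The variable $|\bar z-\mu|^2$ has mean at most one and variance $O(1/M)$. By Lemmas 1, 3 and 5, with probability tending to one we therefore have
$$
|\bar y|_*+|\Lambda^*|_*\le C,\qquad u^TS^{-1}u\le C|u|_*^2\quad\text{for all }u. \tag{S16}
$$
We work on this event.

### E.1 Proof of Theorem 1

Let $\lambda=0$ and $h_\theta=\ln(f(\theta)/f)$. Then $\Lambda(\theta)=\Lambda^*+h_\theta\bar y$. Define
$$
\Psi[g]=-(g\bar y)^TS^{-1}\Lambda^*,\qquad \mathcal H[g,g']=(g\bar y)^TS^{-1}(g'\bar y).
$$
By (S2) and (S16), these forms are bounded with respect to $|\cdot|_*$, and
$$
\frac{\chi_0^2(\theta)-\chi_0^2(\theta^*)}{M-1}=\mathcal H[h_\theta,h_\theta]-2\Psi[h_\theta]. \tag{S17}
$$

For deterministic $g,g'$ of bounded norm, we have three estimates:
$$
\begin{aligned}
\Psi[g]&=(gf)^TQ^{-1}(\bar y-f)+O_P(\varepsilon)=O_P(M^{-1/2}+\varepsilon),\\
\mathcal H[g,g']&=(gf)^TQ^{-1}(g'f)+O_P(\sqrt{N/M}),\\
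\mathcal H[g,g]&\ge(gf)^TQ^{-1}(gf)-O_P(M^{-1/2}).
\end{aligned}\tag{S18}
$$
The first follows from Proposition 4 and Lemma 5, and the second from (S6) and (S9). For the third, take the deterministic vector $w=Q^{-1}(gf)$ in the inequality $\mathcal H[g,g]\ge2w^T(g\bar y)-w^TSw$. The right side involves only scalar sample moments, each within $O_P(M^{-1/2})$ of its population value.

By (A2), (S2) and $Q\asymp V$, we have $(h_\theta f)^TQ^{-1}(h_\theta f)\ge c|\theta-\theta^*|^2$ and $cI\preceq\mathcal I\preceq CI$. The map $\theta\mapsto h_\theta$ is Lipschitz in $|\cdot|_*$, uniformly in $N$. Applying (S18) on finite nets of $\Theta$ shows that (S17) is at least $c|\theta-\theta^*|^2-o_P(1)$, uniformly in $\theta$. Hence $\delta=\hat\theta-\theta^*$ tends to zero in probability.

The minimizer is thus interior with probability tending to one. Let $g_a$ and $g_{ab}$ be the first and second derivatives of $h_\theta$ at $\theta^*$, so that $g_af$ is column $a$ of $J$. Expanding the equation $\nabla\chi_0^2(\hat\theta)=0$ gives
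$$
\sum_b\big(\mathcal H[g_a,g_b]-\Psi[g_{ab}]\big)\delta_b=\Psi[g_a]+O_P(|\delta|^2).
$$
By (S18), applied on a finite net of the unit sphere of $\mathbb R^K$, the matrix on the left is at least $cI$ with probability tending to one. Therefore $|\delta|=O_P(M^{-1/2}+\varepsilon)$. Using (S18) once more, and $\sqrt{N/M}\,M^{-1/2}\le\varepsilon$, we obtain
$$\mathcal I\delta=J^TQ^{-1}(\bar y-f)+O_P(\varepsilon).$$
This is (5).

Suppose that $N^{2\nu}=o(M)$. Then $\varepsilon=o(M^{-1/2})$ and $N=o(M)$. The second line of (S18) and consistency give $\hat\Delta^{-1}/M-\mathcal I\to0$ in probability. Lyapunov's central limit theorem applies to $\delta_{\rm GLS}$ by (7), which completes the proof. ∎

### E.2 Proof of Theorem 2

*Part (a).* For $\lambda\ne0$,
$$\Lambda(\theta)=e^{\lambda h_\theta}\Lambda^*+\bar y\,\frac{e^{\lambda h_\theta}-1}{\lambda}.$$
By (S2) and (S16), the Hessian of $\chi^2_\lambda/(M-1)$ is bounded on $\Theta$.

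At $\theta^*$, the derivative of $\Lambda$ with respect to the logarithm of the prefactor is $\bar y+\lambda\Lambda^*$. By Lemma 5, (S12) with $g=1$, and (S13), half the corresponding derivative of $\chi^2_\lambda/(M-1)$ is
$$
(\bar y+\lambda\Lambda^*)^TS^{-1}\Lambda^*=\lambda\,\frac{\operatorname{tr}\Gamma}{M}+O(\varepsilon)+O_P(M^{-1/2}). \tag{S19}
$$
Since $\operatorname{tr}\Gamma\ge N$ and $\nu<1$, its absolute value is at least $cN/M-O_P(M^{-1/2})$. The Hessian bound now gives the claim for every stationary point. A minimizer on the boundary of $\Theta$ is at a fixed positive distance from $\theta^*$, so it satisfies the claim too.

*Part (b).* The CCM estimate satisfies
$$1-\frac{\hat\theta}{\theta^*}=\frac{f^TS^{-1}(f-\bar y)}{f^TS^{-1}f}.$$
The numerator is (S19) with $\lambda=1$. By (S6) and (S8), the denominator is within $O_P(M^{-1/2})$ of a deterministic number between two positive constants. Since $N\le\operatorname{tr}\Gamma\le CN$, this gives the assertion about $\beta$. For bounded $N$, an adjustment of order $1/M$ is absorbed in the error term.

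From the definitions,
$$\chi^2_{\min}\hat\sigma^2=\frac{\bar y^TS^{-1}\bar y}{F^TS^{-1}F}-\hat\theta^2 .$$
Hence
$$
\hat\theta+\frac{\chi^2_{\min}\hat\sigma^2}{\hat\theta}
=\frac{\bar y^TS^{-1}\bar y}{\bar y^TS^{-1}F}
=\theta^*\left(1-\frac{\bar y^TS^{-1}(\bar y-f)}{\mathcal H[1,1]}\right)^{-1}.
$$
By (S12) and (S18), the fraction in parentheses equals $\delta_{\rm GLS}/\theta^*+O_P(\varepsilon)$. Expanding the reciprocal proves (6). ∎

It remains to justify the last CCM entry in Table 1. We have $\chi^2_{\min}\le\chi_1^2(\theta^*)=O_P(N)$, so the correction in (6) is $o_P(M^{-1/2})$ when $N=o(\sqrt M)$. In that regime (S9) also gives $M\hat\sigma^2-\mathcal I^{-1}\to0$ in probability.
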